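\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\def\qed{\rule{.08in}{.08in}}

\title{Saddle Points of Push-Sum Based Distributed Optimization\\ under Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heterogeneous push-sum algorithm of Lin and Liu, each agent decides at every step whether to take its gradient step before or after it communicates. For convex costs, the algorithm converges at the optimal rate whatever the agents decide. This paper shows that for smooth nonconvex costs these decisions determine whether saddle points are avoided. If the decisions are fixed in advance, almost every initial state avoids all strict saddle points, over any uniformly strongly connected sequence of directed graphs. If one agent may adapt its decisions, it can make the whole network converge to a generic saddle point from an open set of initial states, without falsifying any message. This holds in particular for constant, periodic, or doubly stochastic weights. The paper determines the least number of switches needed in $T$ steps, including the leading constant. It is of order $\ln\ln T$ for stepsizes of order $1/t$, and of order $T^{1-a}/\ln T$ for stepsizes of order $1/t^a$ with $0<a<1$. The constant depends only on the stepsize and the negative eigenvalues of the Hessian, and all agents together cannot improve on a single one. For fixed weights and $a<1$, a saddle point with one unstable direction is also stabilized by a threshold rule in which the agent observes only its own iterates.
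\end{abstract}

\section{Introduction}

A distributed gradient method alternates between two operations, a local gradient step and an exchange with neighbors. Over directed graphs the exchange is commonly done by push-sum \cite{push}. Taking the gradient step first gives the subgradient-push algorithm of Nedi\'c and Olshevsky \cite{nedic}, and taking it second gives push-subgradient. Lin and Liu \cite{linliu,hetero} observed that the agents need not agree on the order. In their heterogeneous algorithm each agent may change its order whenever it likes, and for convex costs the error is still $O(1/\sqrt{t})$. The reason is that the push-sum weights, divided by the number of agents, form an absolute probability sequence. The average of the agents' states with respect to this sequence obeys a recursion in which the order does not appear. They suggest that the same freedom can be granted in other push-sum based methods, and they list nonconvex optimization as a future application of their analysis.

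For nonconvex costs, the basic guarantee beyond stationarity is the avoidance of strict saddle points.\footnote{A strict saddle point of $f$ is a point where the gradient vanishes and the Hessian has a negative eigenvalue. Nondegenerate local maxima are included.} Gradient descent avoids them from almost every initial point, with constant \cite{lee} or vanishing \cite{panageas} stepsizes. Distributed versions of this result are known for constant stepsizes over fixed graphs \cite{daneshmand} and in continuous time \cite{swenson}. Other works rely on noise to leave unstable critical points \cite{tatarenko,vlaski}. In the opposite direction, Byzantine agents can hold an algorithm near a saddle point by reporting false gradients \cite{yin}, and stochastic gradient descent can be disrupted by reordering its data \cite{shumailov}. An agent in the heterogeneous algorithm has much less freedom. It must add its true gradient, with the prescribed stepsize, at every step. The following question thus arises:

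\begin{center}
\begin{minipage}{0.95\linewidth}
\centering
{\em Can agents make the network converge to a saddle point merely by switching between subgradient-push and push-subgradient, and if so, how often must they switch?}
\end{minipage}
\end{center}

We answer both parts for stepsizes $c/(t+T_0)^a$ with $0<a\le1$. Switching that is fixed in advance is harmless (Theorem~\ref{thm:avoid}). In particular, subgradient-push itself avoids strict saddle points over time-varying directed graphs, without noise and without invertibility of the weight matrices. In contrast, a single agent that adapts its switching can stabilize a generic saddle point with any number of unstable directions (Theorem~\ref{thm:upper}). The number of switches it uses matches, to leading order, a lower bound that holds for every coalition and every network (Theorem~\ref{thm:lower}). When $a=1$, this number is an explicit constant times $\ln\ln T$. The optimal signal is computed from the problem data, so we also give a feedback rule that needs very little information (Theorem~\ref{thm:local}). We are not aware of earlier work on this question.

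Several ideas in the proofs come from other areas. Stabilizing an unstable orbit by small parameter changes goes back to Ott, Grebogi, and Yorke \cite{ogy}. Our lower bound compares the number of available signals with an expansion of volume, as in the data-rate theorems \cite{tatikonda,nair} and the theory of invariance entropy \cite{colonius}. That the time of an event carries information is exploited in event-triggered control \cite{timing}. Our construction uses the Lyapunov--Perron method, and it passes each rounding error on to later decisions, as in sigma-delta quantization \cite{daubechies}. Two further ingredients are needed here. The first is a formula for the effect of a switch, in which the network enters only through the absolute probability of the switching agent. The second is a pair of matching estimates in which the $k$th next switch is responsible for the $k$th most unstable direction.

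\section{The Heterogeneous Algorithm}

There are $n\ge2$ agents. Their communication at time $t\in\{0,1,\ldots\}$ is described by a directed graph $\mathbb G(t)$ with all self-arcs and by a matrix $W(t)=[w_{ij}(t)]$.

\begin{assumption}\label{as:net}
Each $W(t)$ is column stochastic. There is $\beta>0$ such that $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise. The sequence $\{\mathbb G(t)\}$ is uniformly strongly connected.\footnote{That is, for some $L$, the union of any $L$ consecutive graphs is strongly connected.}
\end{assumption}

The agents seek to minimize $f=\frac1n\sum_if_i$ over $\R^d$. Agent $i$ has a switching signal $\sigma_i(t)\in\{0,1\}$, and the algorithm of \cite[Section~5]{linliu} is
\begin{align*}
x_i(t+1)&=\sum_{j}w_{ij}(t)\big[x_j(t)-\alpha(t)\sigma_j(t)g_j(t)\big]-\alpha(t)\big(1-\sigma_i(t)\big)g_i(t), & x_i(0)&\in\R^d,\\
y_i(t+1)&=\sum_jw_{ij}(t)y_j(t), & y_i(0)&=1,
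\end{align*}
where $z_i(t)=x_i(t)/y_i(t)$ and $g_i(t)=\nabla f_i(z_i(t))$. The value $\sigma_i(t)=1$ selects subgradient-push, and the value $0$ selects push-subgradient. Agent $i$ \emph{switches} at time $t\ge1$ if $\sigma_i(t)\ne\sigma_i(t-1)$.

\begin{assumption}\label{as:cost}
Each $f_i$ is twice continuously differentiable, with bounded gradient and bounded Hessian. The stepsize is $\alpha(t)=c/(t+T_0)^a$, where $c>0$, $0<a\le1$, and $T_0\ge1$.
\end{assumption}

Both assumptions are in force throughout. All results require $T_0$ to be sufficiently large, which means that the first stepsize is small. We regard $\alpha$ as a function of a real variable and put $\tau(t)\dfb\int_0^t\alpha(s)\,ds$. We will often use that $|\alpha'|\le\alpha^2/c$ and that $\alpha(s)\le(1+t-s)\alpha(t)$ for $s\le t$.

Vectors indexed by agents are stacked as the rows of an $n\times d$ array, such as $x(t)$ or $g(t)$, and arrays carry the Frobenius norm. We write $\1$ for the all-ones vector and $\1_i$ for the $i$th unit vector of $\R^n$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on the network, the costs, $c$, $a$, and the saddle point under discussion. They do not depend on $T_0$, the signals, or the initial state.

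Let $\Phi(t,s)\dfb W(t-1)\cdots W(s)$ and $\Phi(s,s)\dfb I$. The next lemma restates Lemmas~1 and~2 of \cite{linliu}; see also \cite[Corollary~2]{nedic}.

\begin{lemma}\label{lem:mix}
There are $\eta>0$ and $\mu\in(0,1)$ such that $\eta\le y_i(t)\le n$ for all $i$ and $t$, and $\|\Phi(t,s)u\|\le C\mu^{t-s}\|u\|$ whenever $t\ge s$ and $\1^\top u=0$.
\end{lemma}

\subsection{A Comparison Property}

Let $\pi(t)=y(t)/n$ be the absolute probability sequence found in \cite[Proposition~2]{linliu}. We split the state into a weighted average and a disagreement,
\[
e(t)\dfb\sum_j\pi_j(t)z_j(t)=\frac1n\sum_jx_j(t),\qquad u_j(t)\dfb x_j(t)-y_j(t)e(t).
\]
The vector $e(t)$ is denoted by $\langle z(t)\rangle$ in \cite{linliu}. We have $\1^\top u(t)=0$ and $z_j=e+u_j/y_j$. With $\Sigma(t)={\rm diag}(\sigma_1(t),\ldots,\sigma_n(t))$, the algorithm becomes
\begin{align}
e(t+1)&=e(t)-\frac{\alpha(t)}n\sum_jg_j(t),\label{eq:e}\\
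u(t+1)&=W(t)u(t)-\alpha(t)D(t)g(t),\qquad D(t)\dfb I+(W(t)-I)\Sigma(t)-\pi(t+1)\1^\top.\label{eq:u}
\end{align}
These equations also make sense for \emph{relaxed} signals, which take values in $[0,1]$. Since $\1^\top D(t)=0$ and the gradients are bounded, \eqref{eq:u} alone implies
\begin{equation}\label{eq:ubound}
\|u(t)\|\le C\mu^t\|u(0)\|+C\alpha(t).
\end{equation}
To compare two trajectories, we mark one with a prime and write $\delta e=e-e'$, and similarly for the other variables. Then $\|\delta g\|\le C(\|\delta e\|+\|\delta u\|)$, and for $t\ge s$,
\begin{equation}\label{eq:du}
\delta u(t)=\Phi(t,s)\delta u(s)-\sum_{l=s}^{t-1}\alpha(l)\Phi(t,l+1)\Big[D(l)\delta g(l)+(W(l)-I)\delta\Sigma(l)g'(l)\Big].
\end{equation}
Both terms in the bracket have zero column sums, so Lemma~\ref{lem:mix} applies to them.

\begin{lemma}\label{lem:compare}
Let $T_0$ be sufficiently large and $\mu_1=(1+\mu)/2$. If $\delta u(0)=0$, then for all $t$,
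\[
\|\delta u(t)\|\le C\alpha(t)\|\delta e(t)\|+C\sum_{l<t}\mu_1^{t-l}\alpha(l)\|\delta\sigma(l)\|.
\]
For fixed $u(0)$, fixed signals, and fixed $t$, the map $e(0)\mapsto e(t)$ is bi-Lipschitz.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:compare}:}
Let $E=\|\delta e\|$ and $V(t)=C_1\sum_{l<t}\mu^{t-1-l}\alpha(l)(E(l)+\|\delta u(l)\|+\|\delta\sigma(l)\|)$. If $C_1$ is large enough, \eqref{eq:du} gives $\|\delta u\|\le V$. Omitting the argument $t$ on the right, we then have
\[
V(t+1)\le(\mu+C_1\alpha)V+C_1\alpha E+C_1\alpha\|\delta\sigma\|,\qquad E(t+1)\ge(1-C_1\alpha)E-C_1\alpha V.
\]
Put $C_2=2C_1/(1-\mu_1)$ and $Z=V-C_2\alpha E$. It follows that
\[
Z(t+1)\le(\mu+C_1\alpha+C_1C_2\alpha^2)V-\big[C_2\alpha(t+1)(1-C_1\alpha)-C_1\alpha\big]E+C_1\alpha\|\delta\sigma\|.
\]
For large $T_0$, the coefficient of $V$ is at most $\mu_1$ and the bracket is at least $\mu_1C_2\alpha$. Hence $Z(t+1)\le\mu_1Z+C_1\alpha\|\delta\sigma\|$. Since $Z(0)\le0$, the first claim follows. For equal signals, the first claim and \eqref{eq:e} give $\|\delta e(t+1)-\delta e(t)\|\le C\alpha(t)\|\delta e(t)\|\le\frac12\|\delta e(t)\|$, which proves the second.
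\hfill$\qed$

\section{Prescribed and Infrequent Switching}

We call a signal \emph{prescribed} if it is a fixed sequence that does not depend on the initial state. A trajectory \emph{converges to} $z^*$ if $z_j(t)\to z^*$ for every $j$.

\begin{theorem}\label{thm:avoid}
Let $T_0$ be sufficiently large. If all signals are prescribed, then the set of initial states from which the trajectory converges to a strict saddle point of $f$ has Lebesgue measure zero.
\end{theorem}

Now let some of the agents, possibly all, be \emph{active}. Their signals may be chosen with full knowledge of the costs, the graphs, and the initial state. The other signals remain prescribed. Let $N(T)$ be the total number of switches made by active agents before time $T$.

Fix a strict saddle point $z^*$, and write $H_j=\nabla^2f_j(z^*)$ and $H=\nabla^2f(z^*)$. Let $-\lambda_1,\ldots,-\lambda_m$ be the negative eigenvalues of $H$, where $\lambda_1\ge\cdots\ge\lambda_m>0$, and let $q_1,\ldots,q_m$ be corresponding orthonormal eigenvectors. Define
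\[
N^*(T)\dfb\begin{cases}\dfrac{c\,(\lambda_1+\cdots+\lambda_m)}{a(1-a)}\cdot\dfrac{T^{1-a}}{\ln T}, & 0<a<1,\\[3ex] \dfrac{\ln\ln T}{\ln\kappa}, & a=1,\end{cases}
\]
where $\kappa$ is the unique solution in $(1,\infty)$ of
\begin{equation}\label{eq:kappa}
(\kappa-1)\sum_{k=1}^m(1+c\lambda_k)\kappa^{k-1}=1.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $T_0$ be sufficiently large. For almost every initial state, every choice of the active signals under which the trajectory converges to $z^*$ satisfies
\[
\liminf_{T\to\infty}\frac{N(T)}{N^*(T)}\ge1.
\]
\end{theorem}

The matrix $H$ may be singular here. For $a<1$ the bound has a simple interpretation. Up to time $T$, the saddle point expands unstable volume by the factor $\exp(\tau(T)\sum_k\lambda_k)$. The time of a switch is one of roughly $1/\alpha$ possibilities, so each switch can offset a factor of roughly $1/\alpha$. For $a=1$, successive switches occur on very different time scales, and the finer count in the proof leads to \eqref{eq:kappa}.

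\subsection{Analysis}

From now on we translate coordinates so that $z^*=0$. Let $P$ be the orthogonal projection onto the span of $q_1,\ldots,q_m$, and let $Q=I-P$. Put $\omega(r)\dfb\max_j\sup_{\|z\|\le r}\|\nabla^2f_j(z)-H_j\|$, so that $\omega(r)\to0$ as $r\to0$. By \eqref{eq:e}, any two trajectories satisfy
\begin{equation}\label{eq:de}
\delta e(t+1)=(I-\alpha(t)H)\delta e(t)+\alpha(t)\xi(t),\qquad \xi\dfb H\delta e-\frac1n\sum_j\delta g_j.
\end{equation}
Whenever all $z_j$ and $z_j'$ have norm at most $r$,
\begin{equation}\label{eq:xi}
\Big\|\xi+\frac1n\sum_j\frac{H_j\delta u_j}{y_j}\Big\|\le C\omega(r)\big(\|\delta e\|+\|\delta u\|\big).
\end{equation}

A \emph{flip} at time $s$ replaces the signal $\sigma_j$ of one agent by $1-\sigma_j$ from time $s$ on. The following lemma bounds the set of states that can be kept near the saddle point when the next $m$ flips come late.

\begin{lemma}\label{lem:volume}
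For each $\varepsilon\in(0,\lambda_m)$ there is $r>0$ such that, for every sufficiently large integer $t_0$, the following holds with a constant $K=K(\varepsilon,t_0,T_0)$. Fix $u(0)$, a value of $Qe(t_0)$, signals $\sigma^0$, and integers $t_0\le t_1\le\cdots\le t_m$. Consider all trajectories with these values of $u(0)$ and $Qe(t_0)$ such that
\begin{itemize}
\item[1)] $\|z_j(t)\|\le r$ for all $j$ and all $t\ge t_0$;
\item[2)] the signals arise from $\sigma^0$ by finitely or infinitely many flips, and for $k=1,\ldots,m$ the $k$th earliest flip, if there is one, occurs no earlier than $t_k$.
\end{itemize}
Their values of $Pe(t_0)$ form a set of $m$-dimensional measure at most
\[
K\prod_{k=1}^m\alpha(t_k)\exp\big(-(\lambda_k-\varepsilon)\tau(t_k)\big).
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:volume}:}
Let $A\ge2$ be a number to be fixed at the end. The constants $C$ below do not depend on $A$. Choose $\gamma>0$ with $\gamma\le\lambda_m/9$ and $\gamma A\exp(\lambda_1A)\le1$. Define a continuous function $\rho$ on $[t_0,t_m]$ by
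\[
\rho(t_m)=\alpha(t_m),\qquad \frac{d\ln\rho}{d\tau}=\lambda_k\quad\text{on }(t_{k-1},t_k).
\]
Thus $\rho$ is nondecreasing and $\rho\le\alpha$. We sort the trajectories into classes and cover each class at scale $\rho(t)$, going backward in time.

\emph{Step 1: the classes.} At most $m-1$ flips occur before $t_m$. For each $k<m$, cut $\{t_k,\ldots,t_m-1\}$ into intervals from left to right, ending an interval as soon as the sum of $\alpha^2/\rho$ over it exceeds one. Since $\rho$ grows at rate at least $\lambda_m$ in $\tau$, there are at most $C\alpha(t_k)/\rho(t_k)$ intervals. Put two trajectories in the same class if they have equally many flips before $t_m$ and, for each $k$, their $k$th such flips concern the same agent and lie in the same interval. The number of classes is at most
\begin{equation}\label{eq:classes}
C\prod_{k=1}^m\frac{\alpha(t_k)}{\rho(t_k)}.
\end{equation}
Two trajectories in one class have $\delta\sigma=0$ before $t_0$ and $\sum_{t_0\le t<t_m}\alpha^2\|\delta\sigma\|/\rho\le m$. Take $r$ small and $t_0$ large in terms of $\gamma$. Then \eqref{eq:xi} and Lemma~\ref{lem:compare} give, for $t\ge t_0$,
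\begin{equation}\label{eq:force}
\alpha(t)\|\xi(t)\|\le\gamma\alpha(t)\|\delta e(t)\|+\phi(t),\qquad \phi(t)\le C\alpha^2(t),\qquad \sum_{t_0\le t<t_m}\frac{\phi(t)}{\rho(t)}\le C,
\end{equation}
where $\phi(t)=C\alpha(t)\sum_{l<t}\mu_1^{t-l}\alpha(l)\|\delta\sigma(l)\|$.

\emph{Step 2: the diameter of a class at time $t_m$.} Let $X=\|P\delta e\|$ and $Y=\|Q\delta e\|$. From \eqref{eq:de} and \eqref{eq:force},
\begin{equation}\label{eq:XY}
X(t+1)\ge(1+\lambda_m\alpha)X-\gamma\alpha(X+Y)-\phi,\qquad Y(t+1)\le Y+\gamma\alpha(X+Y)+\phi.
\end{equation}
Hence $(Y-X)(t+1)\le(1+2\gamma\alpha)(Y-X)+2\phi$. We have $Y(t_0)=0$ and $\rho(t+1)\ge(1+2\gamma\alpha(t))\rho(t)$, so
\begin{equation}\label{eq:cone}
Y(t)\le X(t)+C\rho(t),\qquad t_0\le t\le t_m.
\end{equation}
Next let $Z=2X-Y$. Whenever $Z\ge0$, \eqref{eq:XY} gives $Z(t+1)\ge(1+\lambda_m\alpha/2)Z-C\alpha^2$. If $Z(t_m)$ exceeded a large constant times $\alpha(t_m)$, then $Z$ would grow by a factor of at least $1+\lambda_m\alpha/4$ at every later step. This contradicts condition~1). Therefore $Z(t_m)\le C\alpha(t_m)$, and \eqref{eq:cone} yields $X(t_m)\le C\rho(t_m)$.

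\emph{Step 3: covering.} Divide $[t_0,t_m]$ into at most $m+2\tau(t_m)/A$ intervals $[s,s']$ with integer endpoints, such that each lies in some $[t_{h-1},t_h]$ and has $\Delta\dfb\tau(s')-\tau(s)\le A$. Suppose that two trajectories of one class satisfy $X(s')\le\rho(s')$. On $[s,s']$, \eqref{eq:XY} and \eqref{eq:cone} give $X(t)\le X(t+1)+C\gamma\alpha(t)\rho(s')+\phi(t)$. Hence $\|\delta e(t)\|\le C\rho(s')$ on this interval.

Now solve the $q_k$ component of \eqref{eq:de} backward from $s'$. For large $t_0$ and $s\le t\le s'$, we have $\prod_{l=s}^{t-1}(1+\lambda_k\alpha(l))^{-1}\le2\exp(-\lambda_k(\tau(t)-\tau(s)))$. Thus, by \eqref{eq:force} and the choice of $\gamma$,
\begin{align*}
|q_k^\top\delta e(s)|&\le C\max_{s\le t\le s'}\rho(t)\exp\big(-\lambda_k(\tau(t)-\tau(s))\big)+C\gamma A\rho(s')\\
&\le C\rho(s)\max\big\{1,\exp((\lambda_h-\lambda_k)\Delta)\big\}.
\end{align*}
So a subset of the class on which $Pe(s')$ has diameter at most $\rho(s')$ can be split into at most $C\prod_{k>h}\exp((\lambda_h-\lambda_k)\Delta)$ subsets on which $Pe(s)$ has diameter at most $\rho(s)$.

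By Step 2, we can start at time $t_m$ with at most $C$ subsets. Let $\Delta_h=\tau(t_h)-\tau(t_{h-1})$. On reaching $t_0$, we find that the values $Pe(t_0)$ of one class have measure at most
\[
C^{1+m+2\tau(t_m)/A}\prod_{k=1}^m\Big[\rho(t_0)\exp\Big(\sum_{h<k}(\lambda_h-\lambda_k)\Delta_h\Big)\Big].
\]
The $k$th bracket equals $\rho(t_k)\exp(-\lambda_k(\tau(t_k)-\tau(t_0)))$. Multiplying by \eqref{eq:classes} and choosing $A$ so that $2\ln C\le\varepsilon A$ proves the lemma.
\hfill$\qed$

We use the lemma in the following way. Fix $t_0$ and the signals before $t_0$; there are countably many such choices. By Lemma~\ref{lem:compare} and Fubini's theorem, a Borel set of initial states is null if, for each $u(0)$ and each $Qe(t_0)$, its values of $Pe(t_0)$ form a null set. The signals allowed by condition~2) form a compact set, so the initial states that admit a trajectory satisfying 1) and 2) form a closed set. All exceptional sets below are built from these closed sets by countably many operations.

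{\bf Proof of Theorem~\ref{thm:avoid}:}
Apply Lemma~\ref{lem:volume} with the prescribed signals as $\sigma^0$, and let $t_1=\cdots=t_m\to\infty$. This shows that each strict saddle point is the center of an open ball in which almost no trajectory eventually remains. Countably many of these balls cover all strict saddle points. A trajectory that converges to such a point eventually remains in one of them.
\hfill$\qed$

{\bf Proof of Theorem~\ref{thm:lower}:}
Fix a small $\varepsilon$ and the corresponding $r$. A trajectory converging to $z^*$ satisfies condition~1) for all large $t_0$. We may therefore fix $t_0$, the signals before $t_0$, $u(0)$, and $Qe(t_0)$, and consider only trajectories satisfying~1).

1) Suppose $a<1$. Let $0<b<c\sum_k(\lambda_k-\varepsilon)/(a(1-a))$ and $N_T=\lfloor bT^{1-a}/\ln T\rfloor$. As $T\to\infty$, the number of possible signals before time $T$ with $N(T)\le N_T$ is at most
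\[
\sum_{p\le N_T}\binom{nT}{p}\le\Big(\frac{3nT}{N_T}\Big)^{N_T}=\exp\big((ab+o(1))T^{1-a}\big).
\]
Apply Lemma~\ref{lem:volume} to each of them with $t_1=\cdots=t_m=T$. Since $\tau(T)\sim cT^{1-a}/(1-a)$, the total measure is summable over $T$. By the Borel--Cantelli lemma, outside a null set every trajectory under consideration has $N(T)>N_T$ for all large $T$. Letting $\varepsilon$ decrease to zero and $b$ increase to its bound, along sequences, proves the claim.

2) Suppose $a=1$. There are only countably many choices of signals with finitely many active switches, so Theorem~\ref{thm:avoid} disposes of them. For the others, list the times of the active switches with multiplicity as $s_1\le s_2\le\cdots$. Put $S_p=\sum_{l\le p}\ln s_l$ and $\nu_k=1+c\lambda_k$.

A \emph{record of order $p$} consists of the times and agents of the first $p$ active switches, together with powers of two $t_1\le\cdots\le t_m$ that are at least $t_0$. Let $\sigma^0$ have exactly these $p$ active switches. Lemma~\ref{lem:volume} assigns to the record a set of measure at most $K'\prod_kt_k^{-\nu_k+c\varepsilon}$, where $K'$ does not depend on the record. With $M=2n\sum_{s\ge1}s^{-1-\varepsilon}$, call the record \emph{sparse} if
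\[
\prod_{k=1}^mt_k^{\nu_k-2c\varepsilon}\ge\prod_{l=1}^p\big(Ms_l^{1+\varepsilon}\big).
\]
The set of a sparse record has measure at most $K'\prod_kt_k^{-c\varepsilon}\prod_l(Ms_l^{1+\varepsilon})^{-1}$. The sum of these bounds over all records of order $p$ is at most a constant times $2^{-p}$. Hence almost every point belongs to the sets of sparse records of only finitely many orders.

For a trajectory from such a point, let $t_k$ be the largest power of two not exceeding $s_{p+k}$. For large $p$, this record is not sparse. Also $p=o(S_p)$, because $s_l\ge l/n$. Taking logarithms gives, for all large $p$,
\begin{equation}\label{eq:rec}
\sum_{k=1}^m\nu_k(S_{p+k}-S_{p+k-1})\le(1+\varepsilon')S_p,
\end{equation}
where $\varepsilon'>0$ tends to zero with $\varepsilon$.

Let $\hat\kappa>1$ solve \eqref{eq:kappa} with right-hand side $1+\varepsilon'$. With $\nu_{m+1}=0$, the numbers $b_k=(\nu_k-\nu_{k+1})\hat\kappa^k/(\nu_1+1+\varepsilon')$ are nonnegative and sum to one. In terms of $R_p=S_p/\hat\kappa^p$, inequality \eqref{eq:rec} reads $\sum_kb_kR_{p+k}\le R_p$. Therefore the sequence
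\[
\sum_{h=0}^{m-1}\Big(\sum_{k>h}b_k\Big)R_{p+h}
\]
is eventually nonincreasing in $p$. It dominates $R_p$, so $R_p$ is bounded. Since $\ln T\le\ln s_{N(T)+1}\le S_{N(T)+1}$, we obtain $\liminf_TN(T)/\ln\ln T\ge1/\ln\hat\kappa$. Letting $\varepsilon\to0$ along a sequence completes the proof.
\hfill$\qed$

\section{A Single Switching Agent}

We now show that one active agent, say agent $i$, can attain the bound of Theorem~\ref{thm:lower}. Write $g_j^*=\nabla f_j(z^*)$. These vectors sum to zero, but in general none of them vanishes. We will see that holding $\sigma_i$ at $1$ instead of $0$ moves $e$, to leading order, by $\alpha^2(t)v(t)$ per step, where
\begin{equation}\label{eq:v}
v(t)\dfb\frac1n\Big(H-\frac{H_i}{n\pi_i(t)}\Big)g_i^*.
\end{equation}

\begin{assumption}\label{as:generic}
As $l\to\infty$, the averages $\frac1l\sum_{s=t}^{t+l-1}1/y_i(s)$ converge to a number $\zeta$, uniformly in $t$. The matrix $H$ is nonsingular and its negative eigenvalues are simple. The vector $\bar v\dfb\frac1n(H-\zeta H_i)g_i^*$ satisfies $q_k^\top\bar v\ne0$ for $k=1,\ldots,m$.
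\end{assumption}

The first condition holds if $W(t)$ is constant or periodic, since $y(t)$ then approaches a periodic sequence by Lemma~\ref{lem:mix}. It also holds for every doubly stochastic sequence, with $\zeta=1$. The other conditions hold on an open dense set of triples $(H,H_i,g_i^*)$. This is what we mean by a generic saddle point.

\begin{theorem}\label{thm:upper}
Let $z^*$ be a strict saddle point satisfying Assumption~\ref{as:generic}, let all agents other than $i$ follow arbitrary prescribed signals, and let $T_0$ be sufficiently large. Then there is a nonempty open set $\mathcal U\subset\R^{n\times d}$ with the following property. For every $x(0)\in\mathcal U$, agent $i$ has a signal with values in $\{0,1\}$ under which the trajectory converges to $z^*$ and
\[
\lim_{T\to\infty}\frac{N(T)}{N^*(T)}=1.
\]
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, $N^*(T)$ is the asymptotically least number of switches for almost every initial state in $\mathcal U$. This number does not depend on the size or the topology of the network, and it is not reduced by making more agents active.

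\subsection{Analysis}

We first allow switches at real times. A \emph{schedule} is a step function $\chi:[0,\infty)\to\{0,1\}$, and it defines the relaxed signal $\sigma_i(t)=\int_t^{t+1}\chi(s)\,ds$. We start from a schedule with the right number of jumps and a trajectory that converges to $z^*=0$ under it. We then round the jumps to integers one at a time, and repair each rounding error by moving the next $m$ jumps.

Let $\lambda_0$ be the smallest absolute value of an eigenvalue of $H$, and fix $r>0$ with $\omega(r)\le\lambda_0/4$. Call a trajectory with relaxed signals \emph{confined} if $\|Qe(0)\|\le\alpha(0)$, $\|u(0)\|\le\alpha(0)$, and $\|e(t)\|\le r$ for all $t$. For $t\ge s$, let $U(t,s)=\prod_{l=s}^{t-1}(I-\alpha(l)H)$ and $U(s,t)=U(t,s)^{-1}$.

\begin{lemma}\label{lem:confined}
Let $T_0$ be sufficiently large. For any relaxed signals there is a confined trajectory with $Qe(0)=0$ and $u(0)=0$. Moreover, there is a nonincreasing function $\bar r$, with $\bar r(0)\le C\alpha(0)$ and $\bar r(t)\to0$, such that every confined trajectory satisfies $\|z_j(t)\|\le\bar r(t)$ for all $j$ and $t$.
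\end{lemma}

{\bf Proof of Lemma~\ref{lem:confined}:}
Write \eqref{eq:e} as $e(t+1)=(I-\alpha H)e+\alpha F$, where $F=He-\frac1n\sum_jg_j$. If $\|e(t)\|\le r$ and $\|u(0)\|\le\alpha(0)$, then \eqref{eq:ubound} gives $\|F(t)\|\le\frac{\lambda_0}4\|e(t)\|+C\alpha(t)$. A bounded sequence solves this recursion if and only if
\begin{equation}\label{eq:LP}
e(t)=U(t,0)Qe(0)+\sum_{l<t}\alpha(l)U(t,l+1)QF(l)-\sum_{l\ge t}\alpha(l)U(t,l+1)PF(l).
\end{equation}
By telescoping, the norms of the coefficients of $F$ in each sum add up to at most $1/\lambda_0$. For fixed $l$, the coefficient of $F(l)$ tends to zero as $t\to\infty$, and so does $U(t,0)Q$.

Given any sequence $e$ bounded by $r$, generate $u$ from \eqref{eq:u} with $u(0)=0$ and $g_j=\nabla f_j(e+u_j/y_j)$. Evaluate the right side of \eqref{eq:LP} without its first term. The result is bounded by $r/2+C\alpha(0)\le r$, and it depends continuously on $e$ in the product topology. The Schauder--Tychonoff theorem gives a fixed point, which is the required trajectory.

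Let $E(t)$ be the supremum of $\|e(t)\|$ over all confined trajectories. By \eqref{eq:LP}, $\sup E\le\frac12\sup E+C\alpha(0)$ and $\limsup E\le\frac12\limsup E$. Together with \eqref{eq:ubound}, this proves the second claim.
\hfill$\qed$

The next lemma is the repair step. We call $|\tau(t)-\tau(s)|$ the $\tau$-distance between $s$ and $t$.

\begin{lemma}\label{lem:repair}
There is $\epsilon^*>0$, independent of $T_0$, such that the following holds for $0<\epsilon\le\epsilon^*$ and large $T_0$. Let a confined trajectory, marked with a prime, be driven by a schedule whose jumps are at mutual $\tau$-distance at least one. Let $s=s_0$ be an integer, let $s_1<\cdots<s_m$ be jumps after $s$, and put $\Delta_k=\tau(s_k)-\tau(s_{k-1})$. Suppose that
\begin{gather}
\bar r(s)\le\epsilon,\qquad \omega\big(\bar r(s)+\sqrt{\alpha(s)}\big)\le\epsilon^2,\qquad \alpha(s)\le\epsilon^2,\qquad \min_k\Delta_k\ge\epsilon^{-2},\label{eq:small}\\
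\alpha^2(s)\exp\Big(\sum_{k=1}^m(\lambda_k+2\epsilon)\Delta_k\Big)\le\epsilon^2\alpha(s_m).\label{eq:budget}
\end{gather}
Change the single value $\sigma_i(s)$ arbitrarily within $[0,1]$, and change the state at time $s$ subject to $\|\delta e(s)\|+\|\delta u(s)\|\le\alpha^2(s)$. Then each $s_k$ can be moved by a $\tau$-distance of at most $2\epsilon$ so that the new trajectory satisfies $\|\delta e(t)\|\le\alpha(s)$ for all $t\ge s$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:repair}:}
Define a continuous function $\rho$ on $[s,\infty)$ by
\[
\rho(s)=\frac{\alpha^2(s)}\epsilon,\qquad \frac{d\ln\rho}{d\tau}=\lambda_k+2\epsilon\quad\text{on }(s_{k-1},s_k),\qquad \rho(t)=\rho(s_m)\quad\text{for }t\ge s_m.
\]
By \eqref{eq:budget}, $\rho\le\epsilon\alpha(s_m)$. The numbers $\Theta_k\dfb\rho(s_k)/\alpha^2(s_k)$ therefore satisfy
\begin{equation}\label{eq:Theta}
1/\epsilon\le\Theta_k\le\epsilon/\alpha(s_k).
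\end{equation}
For a sequence $F$ on the integers $l\ge s$, put
\[
\|F\|_*\dfb\sup_{t\ge s}\sum_{l\ge s}\alpha(l)\exp\big(-\epsilon|\tau(t)-\tau(l)|\big)\frac{\|F(l)\|}{\rho(l)}.
\]
This norm is at most $\sum_l\alpha\|F\|/\rho$, and it is also at most $(C/\epsilon)\sup_l\|F\|/\rho$. The weight of $\|F(l)\|$ grows by a factor of at most $\mu^{-1/2}$ when $l$ increases by one. Hence the sequence $t\mapsto\sum_{l\le t}\mu^{t-l}\|F(l)\|$ has norm at most $C\|F\|_*$.

Let $R\ge1$ be a constant to be fixed, and assume $R\epsilon\le1$. The constants $C$ do not depend on $R$ or $\epsilon$. Let $\mathcal K$ be the set of pairs $(\theta,\delta e)$, consisting of a vector in $\R^m$ and a sequence, such that
\[
|\theta_k|\le\Theta_k\quad(k=1,\ldots,m),\qquad \|\delta e(t)\|\le R\rho(t)\quad(t\ge s).
\]
It is convex and compact in the product topology. Given a point of $\mathcal K$, move each jump $s_k$ to $s_k+\theta_k$ and put $e=e'+\delta e$. Generate $u$ from its new value at time $s$ by \eqref{eq:u}, with the new signal and with $g_j=\nabla f_j(e+u_j/y_j)$. Define $\xi$ as in \eqref{eq:de}. Equation \eqref{eq:du} holds, and boundedness of the gradients gives $\|\delta u(t)\|\le C\alpha(s)$. Thus all $z_j(t)$ have norm at most $\bar r(s)+\sqrt{\alpha(s)}$, and \eqref{eq:xi} holds with $\epsilon^2$ in place of $\omega(r)$.

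\emph{Step 1: the effect of the signal.} Let $\psi=\alpha\,\delta\sigma_i$, with $\psi(s-1)=0$. Write $\psi=\psi_0+\cdots+\psi_m$, where $\psi_0$ comes from the change at time $s$ and $\psi_k$ comes from moving $s_k$. For $k\ge1$, the sequence $\psi_k$ is supported within distance $\Theta_k+1$ of $s_k$. By \eqref{eq:Theta}, the functions $\alpha$ and $\rho$ vary there by a factor $1+O(\epsilon)$. Hence
\[
\sum_l\frac{\alpha|\psi_0|}{\rho}\le\epsilon,\qquad \sum_l\frac{\alpha|\psi_k|}{\rho}\le C.
\]
The total variation of $\psi_k$ is at most $C\alpha(s_k)$. So the difference sequence $\dot\psi(l)=\psi(l)-\psi(l-1)$ satisfies $\|\dot\psi\|_*\le C\epsilon+C\sum_k1/\Theta_k\le C\epsilon$.

We have $\|\delta e\|_*\le CR/\epsilon$, and $\|\delta u\|_*$ is finite. From \eqref{eq:du},
\[
\|\delta u\|_*\le C\epsilon+C\epsilon^2\big(\|\delta e\|_*+\|\delta u\|_*\big)+C\|\psi\|_*,
\]
so $\|\delta u\|_*\le C$. The same estimate shows that the terms of \eqref{eq:du} containing $\delta u(s)$ and $\delta g$ have norm at most $CR\epsilon$. In the remaining term, replacing $g_i'(l)$ by $g_i^*$ costs at most $C\bar r(s)\|\psi\|_*\le C\epsilon$. Let $\varphi(t,l)=\Phi(t,l)(\1_i-\pi(l))=\Phi(t,l)\1_i-\pi(t)$, so that $\|\varphi(t,l)\|\le C\mu^{t-l}$. What is left of \eqref{eq:du} is the vector
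\[
\sum_{l=s}^{t-1}\psi(l)\big[\varphi(t,l+1)-\varphi(t,l)\big]=\psi(t)\big(\1_i-\pi(t)\big)-\sum_{l=s}^t\dot\psi(l)\varphi(t,l),
\]
multiplied on the right by $g_i^{*\top}$. It follows that $\|\delta u-\psi(\1_i-\pi)g_i^{*\top}\|_*\le CR\epsilon$. Substituting this in \eqref{eq:xi} and recalling \eqref{eq:v}, we get
\begin{equation}\label{eq:response}
\|\xi-\psi v\|_*\le CR\epsilon,\qquad\text{and hence}\qquad\|\xi\|_*\le C.
\end{equation}

\emph{Step 2: a new sequence.} Let $e_0$ be the given change of $e(s)$, so that $\|e_0\|\le\epsilon\rho(s)$. Put
\[
e^+(t)=U(t,s)e_0+\sum_{l=s}^{t-1}\alpha(l)U(t,l+1)\xi(l),\qquad e^-(t)=-\sum_{l\ge t}\alpha(l)U(t,l+1)P\xi(l).
\]
Define $\hat e$ by $Q\hat e=Qe^+$ and
\[
q_k^\top\hat e(t)=q_k^\top e^+(t)\quad\text{for }t\le s_k,\qquad q_k^\top\hat e(t)=q_k^\top e^-(t)\quad\text{for }t>s_k.
\]
In terms of $\tau$, the $q_k$ component of $U$ grows at rate $\lambda_k+O(\epsilon^2)$, and the $Q$ component decays. The function $\rho$ grows at rate at least $\lambda_k+2\epsilon$ before $s_k$. It grows at rate at most $\lambda_k-2\epsilon$ after $s_k$, because the $\lambda_k$ are distinct and $\epsilon$ is small. Consequently, every component of $U(t,l+1)$ that enters $\hat e(t)$ is bounded by
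\begin{equation}\label{eq:kernel}
C\exp\big(-\epsilon|\tau(t)-\tau(l)|\big)\frac{\rho(t)}{\rho(l)}.
\end{equation}
Thus $\|\hat e(t)\|\le C(\epsilon+\|\xi\|_*)\rho(t)\le C\rho(t)$. We fix $R$ to be at least this last constant.

\emph{Step 3: new shifts.} Let $M_k=q_k^\top(e^+-e^-)(\lfloor s_k\rfloor)$, that is,
\[
M_k=q_k^\top U(\lfloor s_k\rfloor,s)e_0+\sum_{l\ge s}\alpha(l)\,q_k^\top U(\lfloor s_k\rfloor,l+1)\xi(l).
\]
The bound \eqref{eq:kernel} applies to all terms. So the first term is $O(\epsilon)\rho(s_k)$, and by \eqref{eq:response} replacing $\xi$ by $\psi v$ changes the sum by $O(\epsilon)\rho(s_k)$. The contribution of $\psi_0$ is of the same order. So is the contribution of each $\psi_h$ with $h\notin\{0,k\}$, because its support is at $\tau$-distance at least $\epsilon^{-2}-1$ from $s_k$. On the support of $\psi_k$, the $q_k$ component of $U(\lfloor s_k\rfloor,l+1)$ is $1+O(\epsilon)$. Therefore
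\[
\frac{M_k}{\rho(s_k)}=\pm\frac1{\Theta_k}\int_{s_k}^{s_k+\theta_k}q_k^\top v(\lfloor t\rfloor)\,dt+O(\epsilon)=\pm\frac{\theta_k}{\Theta_k}\,q_k^\top\bar v+o(1).
\]
The sign is determined by the direction of the jump. The term $o(1)$ tends to zero with $\epsilon$, uniformly in all other quantities, by Assumption~\ref{as:generic} and $\Theta_k\ge1/\epsilon$. For small $\epsilon$, the number
\[
\hat\theta_k\dfb\theta_k\mp\frac{\Theta_kM_k}{\rho(s_k)\,q_k^\top\bar v}
\]
thus satisfies $|\hat\theta_k|\le\Theta_k$.

The map $(\theta,\delta e)\mapsto(\hat\theta,\hat e)$ sends $\mathcal K$ into itself. It is continuous, since each $\xi(l)$ depends continuously on finitely many coordinates and the series converge uniformly. By the Schauder--Tychonoff theorem it has a fixed point. There all $M_k$ vanish. Since $Pe^+-e^-$ solves the homogeneous recursion, it vanishes identically, so $\delta e=e^+$. Hence $\delta e$ solves \eqref{eq:de} with $\delta e(s)=e_0$, and $(e,u)$ is the new trajectory. Finally, $\|\delta e\|\le R\rho\le\alpha(s)$, and \eqref{eq:Theta} bounds the shifts.
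\hfill$\qed$

It remains to space the jumps as widely as \eqref{eq:budget} allows.

{\bf Proof of Theorem~\ref{thm:upper}:}
Let $\iota=1/c$ if $a=1$, and $\iota=0$ otherwise. Let $b>0$ solve
\begin{equation}\label{eq:b}
b\sum_{k=1}^m(\lambda_k+\iota)(1+\iota b)^{k-1}=1.
\end{equation}
Then $b=1/\sum_k\lambda_k$ if $a<1$, and $1+b/c=\kappa$ if $a=1$. Put $\ell(t)=\ln(1/\alpha(t))$ and
\[
\epsilon(t)=\max\Big\{\bar r(t),\ \omega\big(\bar r(t)+\sqrt{\alpha(t)}\big)^{1/2},\ \ell(t)^{-1/3}\Big\}.
\]
This function is nonincreasing and tends to zero, and $\epsilon(0)\to0$ as $T_0\to\infty$. For large $T_0$ we have $\alpha(t)\le\epsilon^2(t)$ and
\begin{equation}\label{eq:ell}
0\le\frac{d\ell}{d\tau}=\frac ac(t+T_0)^{a-1}\le\iota+\epsilon(t).
\end{equation}
Define nominal times by $\hat s_{-1}=\hat s_0=0$ and, for $p\ge0$,
\begin{equation}\label{eq:nominal}
\tau(\hat s_{p+1})=\tau(\hat s_p)+\big(b-\sqrt{\epsilon_p}\big)\ell(\hat s_p),\qquad\epsilon_p\dfb\epsilon(\hat s_{p-1}).
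\end{equation}
Take a schedule with jumps at $\hat s_1,\hat s_2,\ldots$, and a confined trajectory for it as in the first claim of Lemma~\ref{lem:confined}. Let $\mathcal U$ be the open set of initial states that satisfy $\|\delta e(0)\|+\|\delta u(0)\|<\alpha^2(0)$ relative to this trajectory.

Fix $x(0)\in\mathcal U$. At stage $0$, put $s=0$ and replace the initial state by $x(0)$. At stage $p\ge1$, move the $p$th jump from its current position to the integer part $s$ of that position. This changes only the value $\sigma_i(s)$. In both cases, apply Lemma~\ref{lem:repair} with $\epsilon=\epsilon_p$ to the jumps numbered $p+1,\ldots,p+m$.

We check the hypotheses of the lemma. Each jump is shifted at most $m$ times and rounded once, so it stays within $\tau$-distance one of its nominal time. In particular, the jumps remain separated and $s\ge\hat s_{p-1}$. Let $\ell_p=\ell(\hat s_p)$, so that $\ell_p\ge\epsilon^{-3}$. Then $\Delta_k\ge b\ell_p/2-2\ge\epsilon^{-2}$, and \eqref{eq:small} holds. By \eqref{eq:ell} and \eqref{eq:nominal},
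\[
\Delta_1\le\big(b-\sqrt\epsilon+O(\epsilon)\big)\ell_p,\qquad \Delta_k\le\big(b(1+\iota b)^{k-1}+O(\epsilon)\big)\ell_p,\qquad\ell(s)\ge(1-O(\epsilon))\ell_p.
\]
Using \eqref{eq:ell} and \eqref{eq:b}, we obtain
\begin{align*}
\sum_k(\lambda_k+2\epsilon)\Delta_k+\ell(s_m)-\ell(s)+2\ln\frac1\epsilon&\le\sum_k(\lambda_k+\iota+3\epsilon)\Delta_k+2\ln\frac1\epsilon\\
&\le\big(1-\lambda_1\sqrt\epsilon+O(\epsilon)\big)\ell_p\le\ell(s).
\end{align*}
This is the logarithm of \eqref{eq:budget}. After the stage, $\|e(t)\|\le\bar r(0)+\alpha(0)\le r$ for all $t$. So the trajectory is again confined, and the next stage can begin.

Stage $p$ changes nothing before its time $s$, and these times tend to infinity. In the limit all jumps are integers, so the signal takes values in $\{0,1\}$. Its trajectory satisfies $\|z_j(t)\|\le\bar r(t)\to0$.

Finally, $N(T)$ differs by at most one from the number of $p\ge1$ with $\hat s_p<T$. If $a=1$, then $d\ell/d\tau=1/c$, so $\ell_{p+1}/\ell_p\to\kappa$. Hence $\ln\ln\hat s_p\sim p\ln\kappa$, which gives $N(T)\sim N^*(T)$. If $a<1$, then $\ell\sim\frac a{1-a}\ln\tau$. By \eqref{eq:nominal}, the increments of $\tau(\hat s_p)/\ln\tau(\hat s_p)$ converge to $ab/(1-a)$. Hence
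\[
N(T)\sim\frac{1-a}{ab}\cdot\frac{\tau(T)}{\ln\tau(T)}\sim N^*(T),
\]
as claimed.
\hfill$\qed$

\section{A Local Switching Rule}

The signal in Theorem~\ref{thm:upper} depends on all costs, all graphs, and the initial state. In this section we show that the phenomenon does not rest on such knowledge. Let $m=1$, write $q=q_1$, and let $\theta>0$ be a threshold.

Agent $i$ divides time into consecutive blocks. The block starting at time $s$ has length $2K$, where $K=\lceil\alpha(s)^{-1/2}\rceil$. The agent keeps its order during the block, and it switches at time $s+2K$ if and only if
\begin{equation}\label{eq:rule}
\big|q^\top\big(z_i(s+2K)-z_i(s+K)\big)\big|>\theta K\alpha^2(s).
\end{equation}
In words, the agent changes its order when its own iterate moves too fast along $q$. It needs neither the location of $z^*$ nor the states of the other agents. When $d=1$, it does not need $q$ either.

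\begin{theorem}\label{thm:local}
Suppose that $W(t)=W$ is constant, $a<1$, and the agents other than $i$ never switch. Let $z^*$ satisfy Assumption~\ref{as:generic} with $m=1$, and let $0<\theta<|q^\top\bar v|$. If $T_0$ is sufficiently large, then there is a nonempty open set of initial states from which the rule \eqref{eq:rule} gives $\|z_j(t)-z^*\|\le C\alpha(t)$ for all $j$ and $t$.
\end{theorem}

\subsection{Analysis}

Each of the two orders has its own unstable equilibrium at distance $O(\alpha)$ from $z^*$. We show that the rule keeps the network between them.

{\bf Proof of Theorem~\ref{thm:local}:}
In this proof, $o(\cdot)$ refers to $T_0\to\infty$ and is uniform in time. Since $a<1$, we have $\alpha(t)/\alpha(t+1)=1+o(\alpha(t))$. By Lemma~\ref{lem:mix}, $y(t)=\bar y+O(\mu^t)$ for some vector $\bar y$, and $\zeta=1/\bar y_i$. For $\sigma\in\{0,1\}$, let $D^\sigma$ be the limit of $D(t)$ when $\sigma_i$ is held at $\sigma$, and put
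\[
u^\sigma=-\sum_{l\ge0}W^lD^\sigma g^*,\qquad v^\sigma=-\frac1n\sum_j\frac{H_ju_j^\sigma}{\bar y_j}.
\]
The series for $u^1-u^0$ telescopes to $(\1_i-\bar y/n)g_i^{*\top}$, so $v^1-v^0=\bar v$. Choose the sign of $q$ so that $J\dfb-q^\top\bar v>0$, and define
\[
h(t)=\frac{e(t)}{\alpha(t)},\qquad p(t)=\lambda_1q^\top h(t)+q^\top v^0,\qquad\varepsilon=\tfrac14\min\{\theta,J-\theta\}.
\]
Consider the open set of initial states with $\|u(0)\|<\alpha(0)$, $\|Qh(0)\|<1$, and $3\varepsilon<p(0)<J-3\varepsilon$. By \eqref{eq:ubound}, $\|u(t)\|\le C\alpha(t)$ for all $t$. It therefore suffices to show that $h$ stays bounded.

As long as $\|h\|\le R$ for a fixed $R$, Taylor's theorem gives
\begin{equation}\label{eq:step}
e(t+1)-e(t)=-\alpha(t)He(t)-\frac{\alpha(t)}n\sum_j\frac{H_ju_j(t)}{y_j(t)}+o(\alpha^2(t)).
\end{equation}
For large $T_0$, this implies $\|Qh(t+1)\|\le(1-\lambda_0\alpha(t)/2)\|Qh(t)\|+C\alpha(t)$, so $\|Qh\|$ stays below a constant independent of $R$. The condition $p\in[0,J]$ bounds $\|Ph\|$ by another such constant. Let $R$ exceed the sum of these two constants by one. By \eqref{eq:step}, $h$ varies by only $o(1)$ during a block. It is thus enough to prove that $p\in[0,J]$ at the start of every block, and in doing so we may assume $\|h\|\le R$ up to the end of the current block.

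Consider the block starting at $s$, in which $\sigma_i=\sigma$, and write $\alpha=\alpha(s)$. In this block $g(t)=g^*+O(\alpha)$, $\alpha(t)=\alpha+o(K\alpha^2)$, and $D(t)=D^\sigma+O(\mu^t)$. Solving \eqref{eq:u} from time $s$ gives
\[
u(t)=\alpha u^\sigma+O\big(\alpha\mu^{(t-s)/2}\big)+o(K\alpha^2),\qquad s\le t\le s+2K.
\]
Insert this in \eqref{eq:step} and sum over $t$. Since $z_i=e+u_i/y_i$ and $\mu^{K/2}=o(K\alpha)$, we find
\begin{align}
p(s+2K)-p(s)&=2K\alpha\lambda_1\big(p(s)-\sigma J+o(1)\big),\label{eq:p}\\
q^\top\big(z_i(s+2K)-z_i(s+K)\big)&=K\alpha^2\big(p(s)-\sigma J+o(1)\big).\label{eq:speed}
\end{align}
Take $T_0$ so large that both terms $o(1)$ are less than $\varepsilon/2$ in absolute value, and that $p$ changes by less than $\varepsilon/4$ in any block.

Call a block \emph{low} if $\varepsilon\le p(s)\le3\varepsilon$. If a low block has $\sigma=0$, then $p$ increases by \eqref{eq:p}, and the agent does not switch, by \eqref{eq:speed} and $4\varepsilon\le\theta$. If it has $\sigma=1$, then the agent switches, because $J-4\varepsilon\ge\theta$. In either case the next block has $\sigma=0$. Hence, in a run of consecutive low blocks, only the first can decrease $p$. The run starts above $3\varepsilon-\varepsilon/4$, so $p$ remains above $2\varepsilon$. The same argument, applied to $J-p$ and $1-\sigma$, shows that $p$ remains below $J-2\varepsilon$.
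\hfill$\qed$

\subsection{A Special Case}

Let $n=2$, $d=1$, $W=\frac12\1\1^\top$, $f_1(z)=z$, and $f_2(z)=2\cos z-z$, so that $f(z)=\cos z$. Suppose that agent~2 always runs subgradient-push. Then, for $t\ge1$,
\[
e(t+1)=e(t)+\alpha(t)\sin\Big(e(t)+\tfrac12\alpha(t-1)\big(1-\sigma_1(t-1)\big)\Big).
\]
One order of agent~1 repels $e$ from $0$, and the other repels it from $-\alpha/2$. At $z^*=0$ we have $\lambda_1=1$ and $\bar v=-1/2$. With $\alpha(t)=1/(t+T_0)$, equation \eqref{eq:kappa} gives $\kappa=3/2$. Thus, for large $T_0$ and an open set of initial states, agent~1 can make the network converge to a global maximum of $f$ with asymptotically $\ln\ln T/\ln(3/2)\approx2.47\ln\ln T$ switches. For almost every such state, no smaller constant is possible. If instead $a<1$, the rule \eqref{eq:rule} leads to the same maximum for any fixed $\theta\in(0,1/2)$ and large $T_0$.

\section{Concluding Remarks}

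The order of the gradient step and the push-sum step affects the weighted average of the states only at second order in the stepsize. A convex analysis such as that of \cite{linliu} absorbs terms of this size. Near a saddle point, the same terms act as a control input. We have shown that this input is harmless when it is fixed in advance, that one agent can use it to stabilize a generic saddle point, and that the least number of switches required is asymptotically $N^*(T)$. Limiting the frequency of switching is therefore a weak safeguard. With stepsizes of order $1/t$, a budget that grows like $\ln T$ is already far more than the agent needs.

The open sets constructed here shrink with the first stepsize, and all results concern exact gradients. It remains to determine how much gradient noise the phenomenon tolerates, and how many switches are needed by an agent that cannot predict a time-varying graph. Another direction is to ask the same question for heterogeneous versions of gradient tracking, in which the local gradients $g_i^*$ in \eqref{eq:v} are compensated.

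\end{document}
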